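# How Much Can an Oracle Help? Bayesian Cramér-Rao Bounds up to Phases and Finite Symmetries

Claude

*Autonomous unpublished manuscript*

***Abstract*—In phase retrieval, as in many problems with a symmetry, the error is measured after an oracle has aligned the estimate with the signal. For a compact group $G\subset O(d)$ we study the best constant $\lambda(G)^2$ in the Bayesian Cramér-Rao inequality for this error. Without an oracle, $\lambda=d$. Our main theorem covers every $G$ with abelian identity component, hence all finite groups and all groups of phases. It gives $\lambda(G)\ge c\,d/t^{2/3}$, where $t\ge4$ bounds the degrees of the alternating groups involved in $G$ and $c$ is absolute. This order is attained for every $4\le t\le d$. Thus the classical order $d^2$ survives for all solvable groups, and the worst case in this class is exactly of order $d^{2/3}$. For the global phase oracle on $\mathbb C^n$ we obtain $2n-2<\lambda<2n-1$.**

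## I. Introduction

The *phase retrieval problem* asks for a signal $x\in\mathbb C^n$ given noisy magnitudes of its frame coefficients $\langle x,f_j\rangle$. The data do not distinguish $x$ from $e^{i\varphi}x$, so an estimate is customarily multiplied by the best phase factor before its error is recorded. Balan and Bekkerman [1] formalized this practice as estimation with an *oracle*. They found that the Cramér-Rao Lower Bound (CRLB) for this setup is not the pseudoinverse of the Fisher Information Matrix (FIM). It contains a correction that depends on the estimator, so it gives no universal limit on the error.

This leaves a basic question: how much accuracy can an estimator borrow from the oracle? The same question arises whenever the error is minimized over signs, shifts, rotations or labels. We show that, for phases and finite symmetries, a gain of more than a constant factor requires a large alternating group. We also determine the order of the largest possible gain.

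### A. The Oracle Setup

Let $G\subset O(d)$ be a compact group and put
$$\delta_G(\xi,a)=\min_{g\in G}\|\xi-ga\|,\qquad \xi,a\in\mathbb R^d. \tag{1.1}$$
A measurement $y$ has likelihood $P(y;\xi)$ and FIM $\mathbb I(\xi)$. An estimator is any measurable map $y\mapsto\omega(y)\in\mathbb R^d$, and its squared error is $\delta_G(\xi,\omega(y))^2$. Setup II of [1] is the case of $G=U(1)$ acting on $\mathbb C^n=\mathbb R^{2n}$.

We do not assume unbiasedness. Instead, $\xi$ has a prior density $\rho_0$. For a density $\rho$ write $\mathcal J(\rho)=4\int\|\nabla\sqrt\rho\|^2$. The *total information* is
$$\mathcal T=\int\operatorname{tr}\mathbb I(\xi)\,\rho_0(\xi)\,d\xi+\mathcal J(\rho_0). \tag{1.2}$$
Throughout the paper we assume:

1) $\sqrt{\rho_0}\in H^1(\mathbb R^d)$ and $\mathcal T<\infty$.
2) The map $\xi\mapsto\sqrt{P(y;\xi)}$ is locally Lipschitz for each $y$, and the score has mean zero for almost every $\xi$.

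### B. The Oracle Constant

Without an oracle, the van Trees inequality gives $\mathbb E\|\xi-\omega\|^2\ge d^2/\mathcal T$ (see [8]). With an oracle, the best numerator is $\lambda(G)^2$, where
$$\lambda(G)^2=\inf_{a,\rho}\ \mathcal J(\rho)\int\delta_G(\xi,a)^2\rho(\xi)\,d\xi . \tag{1.3}$$
The infimum runs over $a\in\mathbb R^d$ and densities with $\sqrt\rho\in H^1$.

A parameter count suggests that $\lambda(G)$ equals the dimension of $\mathbb R^d/G$. This is slightly wrong for the phase oracle and badly wrong for permutations. Theorem 3.4, our main result, quantifies the failure.

## II. Existing Results

### A. Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter. The identity matrix is $I$.

We write $G^0$ for the identity component of $G$, and $k(G)\ge1$ for the codimension of a principal orbit. If $G^0$ is abelian, then $d/2\le k(G)\le d$.

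For $H\subset O(\ell)$ and $\Gamma\subset S_m$, the wreath product $H\wr\Gamma$ acts on $(\mathbb R^\ell)^m$. It applies an element of $H$ to each block and permutes the blocks by $\Gamma$. The signed permutations form $B_m=O(1)\wr S_m$. A real or complex linear group is *primitive* if it does not permute the summands of any nontrivial orthogonal decomposition. In particular, it is irreducible.

A group is *involved* in $G$ if it is a quotient of a closed subgroup of $G$. Let $t(G)$ be the largest $m$ with $5\le m\le d+1$ such that the alternating group $A_m$ is involved in $G$. If there is none, put $t(G)=4$.

### B. Existing Cramér-Rao Bounds

The FIM for phase retrieval and the CRLB relative to a reference signal appear in [3], [4]. The pseudoinverse $\mathbb I^\dagger$ is used as a benchmark in [5]. For unbiased oracle estimators, [1] proves $\operatorname{Cov}\succeq(I-\Delta)\mathbb I^\dagger(I-\Delta)$, where the matrix $\Delta$ depends on the estimator.

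For general compact groups, Abbe, Pereira and Singer [2] prove a Chapman-Robbins bound involving the mean of the aligned estimator. The intrinsic bounds of [6], [7] are expansions for small errors. Van Trees inequalities are known for smooth losses on manifolds [9] and for equivariant models [10]. Kristály [11] showed that, among complete manifolds of nonnegative Ricci curvature, only Euclidean space has the Euclidean constant in the uncertainty principle. We know of no earlier bound for the loss (1.1) that is uniform over groups and has the optimal order in the dimension.

Our proofs use several known ideas. The route from Stam's inequality [12] to estimation bounds is due to Efroimovich [13], and for finite groups it readily gives $\lambda(G)\ge d\,|G|^{-1/d}$. For $B_d$ this is only a constant. We also use the IMS localization formula [14]. The strong concentration of sorted samples, which underlies our extremal example, is studied in [15]. Our reduction to primitive groups follows the scheme that Green [16] used for a different problem.

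### C. Existing Results on Finite Groups

We use five published facts. Some depend on the classification of finite simple groups.

**(F1)** (Maróti [18]) Let $t\ge4$. A permutation group of degree $q$ with no composition factor $A_m$, $m>t$, has order at most $(t!)^{(q-1)/(t-1)}\le t^q$.

**(F2)** (Praeger and Saxl [19]) A primitive permutation group of degree $q$ that does not contain $A_q$ has order at most $4^q$.

**(F3)** (Collins [17]) In a finite primitive subgroup of $U(r)$, the scalars have index at most $(Cr)^r$.

**(F4)** (Green [16, Prop. 4.2]) Let $u$ be sufficiently large. If the scalars have index at least $e^{u/\log u}$ in a finite primitive subgroup of $U(u)$, then that group has a normal subgroup $A_m$ with $m\ge cu/\log^4u$.

**(F5)** (Rasala [20], Schur [21]) For large $m$, an irreducible projective complex representation of $A_m$ of degree less than $m^{3/2}$ has degree $1$ or $m-1$. The only ordinary irreducible representation of degree $m-1$ is the *standard* one, on the vectors in $\mathbb C^m$ with sum zero.

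## III. Main Results

We first identify (1.3) as the best constant in an estimator-independent bound.

**Proposition 3.1:** Let $G\subset O(d)$ be compact. Under assumptions 1) and 2), every estimator satisfies
$$\mathbb E\,\delta_G(\xi,\omega(y))^2\ge\frac{\lambda(G)^2}{\mathcal T}. \tag{3.1}$$
No larger numerator is valid for all $G$-invariant priors and likelihoods. Moreover $\lambda(G)\le k(G)$.

When $G$ is irreducible and the prior and likelihood are invariant, the averaged information matrix is scalar. In that case nothing is lost by using its trace.

The next theorem gives two lower bounds that hold for all compact groups.

**Theorem 3.2:** Let $G,K\subset O(d)$ be compact groups with $G\subset Kg_1\cup\dots\cup Kg_N$, where $g_i\in O(d)$. Put $\kappa=k(K)$. Suppose each principal $K$-orbit has at most $D$ transversal intersection points with any affine $\kappa$-plane. Then
$$\lambda(G)\ge\frac{\kappa}{4\,(ND)^{1/\kappa}}, \tag{3.2}$$
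$$\lambda(G)\ge\tfrac12\lambda(K)-\log N. \tag{3.3}$$

Call $K$ *quadratic* if each principal orbit is cut out by $\kappa$ equations of degree at most two with independent gradients. Bézout's theorem then allows $D=2^\kappa$, so
$$\lambda(G)\ge\frac{\kappa}{8N^{1/\kappa}}. \tag{3.4}$$
The trivial group, $\{\pm I\}$, $O(\ell)$ and the circle of complex scalars are quadratic, as are direct products of quadratic groups. Taking $K=O(d)$ shows that $\lambda(G)\ge1/8$ for every $G$. The Procrustes action of $O(r)$ on $r\times n$ matrices, $r\le n$, is also quadratic, so for it $k/8\le\lambda\le k$.

An oracle that supplies labels behaves very differently.

**Theorem 3.3:** (a) For all $\ell,m\ge1$ we have $\lambda(O(\ell)\wr S_m)\ge c_\ell\, m^{1/3}$.

(b) For every $d$ and every $\alpha\ge1$ there are a $B_d$-invariant prior with information matrix $12I$, a $B_d$-invariant model with additive Gaussian noise, and an estimator with the following properties. For almost every $\xi$,
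$$\mathbb I(\xi)\succeq\alpha I,\qquad \operatorname{tr}\mathbb I(\xi)=2\alpha d,\qquad \operatorname{tr}\mathbb I(\xi)^{-1}\ge\frac d{2\alpha},$$
and yet
$$\mathbb E\,\delta_{B_d}(\xi,\omega)^2\le Cd^{-1/3}.$$
Consequently $cd^{1/3}\le\lambda(B_d)\le Cd^{1/3}$.

So the inverse FIM can exceed the oracle error by a factor of order $d^{4/3}$, even when the FIM dominates the prior information matrix by any fixed factor. The main theorem shows that, among phases and finite symmetries, such permutations are the only obstruction.

**Theorem 3.4:** There are absolute constants $c,C>0$ with the following properties. Every compact $G\subset O(d)$ with abelian identity component satisfies
$$\lambda(G)\ge c\,\frac{d}{t(G)^{2/3}}. \tag{3.5}$$
Conversely, for all integers $4\le t\le d$ there is a finite $G\subset O(d)$ with $t(G)\le t$ and $\lambda(G)\le Cd/t^{2/3}$.

Since $t(G)\le\max(4,d+1)$, every group in this class obeys
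$$\mathbb E\,\delta_G(\xi,\omega)^2\ge c\,\frac{d^{2/3}}{\mathcal T},$$
and the exponent is optimal by Theorem 3.3. A solvable compact group has abelian identity component and $t(G)=4$, so it obeys the bound $cd^2/\mathcal T$. This includes the cyclic shifts of multireference alignment. It also includes the group of phases, shifts and conjugate reflections in discrete Fourier phase retrieval.

For the oracle of [1] the constant can be located more precisely.

**Corollary 3.5:** There is a number $\theta\in[1/8,1)$, independent of $n$, such that $\lambda(U(1))=2n-2+\theta$ on $\mathbb C^n$. Hence for every frame, every prior and noise model satisfying 1) and 2), and every estimator $o$,
$$\mathbb E\min_\varphi\|x-e^{i\varphi}o(y)\|^2\ge\frac{(2n-2+\theta)^2}{\mathcal T}.$$

## IV. Proofs of the Main Results

### A. Proof of Proposition 3.1

Let $\rho_y$ be the posterior density and put $w_y^2=\int\delta_G(\xi,\omega(y))^2\rho_y\,d\xi$. Since the score has mean zero,
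$$\mathbb E\,\mathcal J(\rho_y)=4\iint\big\|\nabla_\xi\sqrt{\rho_0P}\big\|^2=\mathcal T .$$
By (1.3) and the Cauchy-Schwarz inequality,
$$\lambda(G)\le\mathbb E\big[\mathcal J(\rho_y)^{1/2}w_y\big]\le(\mathcal T\,\mathbb Ew_y^2)^{1/2}.$$
This is (3.1).

For optimality, take a nearly minimizing pair $(a,\rho)$ in (1.3) and average $\rho$ over $G$. This preserves the integral in (1.3), and by convexity it does not increase $\mathcal J$. Use the average as the prior, together with an uninformative measurement and $\omega\equiv a$.

Now put $w^2=\int\delta_G(\xi,a)^2\rho$. We have $\mathcal J(\rho)/4+w^2\ge w\sqrt{\mathcal J(\rho)}$, with equality after a joint dilation of $\rho$ and $a$. Therefore
$$\lambda(G)=\inf_a\ \inf_{\|\psi\|_2=1}\int\big(\|\nabla\psi\|^2+\delta_G(\xi,a)^2\psi^2\big)\,d\xi. \tag{4.1}$$
By density it suffices to use $\psi\in C_c^\infty$. Comparison of potentials and separation of variables give
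$$G\subset G'\ \Rightarrow\ \lambda(G)\ge\lambda(G'),\qquad \lambda(G_1\times G_2)=\lambda(G_1)+\lambda(G_2). \tag{4.2}$$

Finally, let $b$ lie on a principal orbit and let $\Pi_b$ be the projection onto the normal space of that orbit at $b$. As $R\to\infty$, we have $\delta_G(Rb+\eta,Rb)\to\|\Pi_b\eta\|$ locally uniformly in $\eta$. So $\lambda(G)$ is at most the bottom of the spectrum of $-\nabla^2+\|\Pi_b\eta\|^2$, which is $k(G)$. ∎

### B. Proof of Theorem 3.2

*Proof of (3.2).* The principal points of $K$ form an open set of full measure. Their orbits form a $\kappa$-dimensional Riemannian manifold $Q$, and the quotient map is a Riemannian submersion. We claim that for all $b\in\mathbb R^d$ and $\tau>0$,
$$\int_Qe^{-\tau\delta_K(\cdot,b)^2}\,d\mathrm{vol}\le(\pi/\tau)^{\kappa/2}. \tag{4.3}$$
Suppose first that $b$ is principal. Every orbit has a point $b+v$ nearest to $b$. The vector $v$ is normal to $Kb$ at $b$, and $\|v\|=\delta_K(b+v,b)$. Thus $v\mapsto K(b+v)$ is a 1-Lipschitz map from a subset of the $\kappa$-dimensional normal space onto $Q$. This bounds the integral by $\int_{\mathbb R^\kappa}e^{-\tau\|v\|^2}dv$. Fatou's lemma extends (4.3) to all $b$.

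Fix $a$ and $\rho=\psi^2$ with $\psi\in C_c^\infty$. Let $X\sim\rho$, and write $\mathcal J=\mathcal J(\rho)$ and $w^2=\mathbb E\,\delta_G(X,a)^2$. Let $W$ be an independent $d\times\kappa$ matrix of independent standard Gaussians. Decompose $X=Y+WU$, with $Y$ orthogonal to the range of $W$ and $U\in\mathbb R^\kappa$. We bound the conditional entropy $h=h(U\mid Y,W)$ from both sides.

The conditional density $f$ of $U$ is proportional to $u\mapsto\rho(Y+Wu)$. Hence
$$\mathbb E\,\mathcal J(f)=\mathbb E\|W^T\nabla\log\rho(X)\|^2=\kappa\mathcal J .$$
Stam's inequality states that $h(f)\ge\frac\kappa2\log\frac{2\pi e\kappa}{\mathcal J(f)}$. With Jensen's inequality it gives
$$h\ge\frac\kappa2\log\frac{2\pi e}{\mathcal J}. \tag{4.4}$$

At a principal point $\xi=Y+Wu$, the map $u\mapsto K\xi\in Q$ has Jacobian $j(\xi)=|\det(\Pi_\xi W)|$. Here $\Pi_\xi W$ is viewed as a map into the normal space of $K\xi$. Set $j=0$ at the other points. Each orbit has at most $D$ preimages with $j\ne0$. Also $\delta_G(\xi,a)\ge\min_i\delta_K(\xi,g_ia)$. By the area formula and (4.3), the function
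$$F(u)=j(Y+Wu)\,e^{-\tau\delta_G(Y+Wu,a)^2}$$
satisfies $\int F\le ND(\pi/\tau)^{\kappa/2}$. Apply Gibbs' inequality $h(f)+\int f\log F\le\log\int F$ with $\tau=\kappa/(2w^2)$, and average:
$$h\le\frac\kappa2\log\frac{2\pi ew^2}\kappa+\log(ND)-\mathbb E\log j(X). \tag{4.5}$$

Given $X$, the matrix $\Pi_XW$ is a standard Gaussian $\kappa\times\kappa$ matrix. So $j(X)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_\kappa^2$. Since $\mathbb E\log\chi_i^2\ge\log(i/4)$ and $\kappa!\ge(\kappa/e)^\kappa$,
$$\mathbb E\log j(X)\ge\frac\kappa2\log\frac\kappa{4e}.$$
Combining this with (4.4) and (4.5) yields $\mathcal Jw^2\ge\kappa^2/\big(4e(ND)^{2/\kappa}\big)$. As $4e<16$, (3.2) follows.

*Proof of (3.3).* Put $\delta_i=\delta_K(\cdot,g_ia)$ and define
$$p_i=\frac{e^{-\delta_i^2}}{\sum_je^{-\delta_j^2}},\qquad \chi_i=\sqrt{p_i},\qquad v_i=\delta_i\nabla\delta_i .$$
Almost everywhere, $\nabla\chi_i=-\chi_i\big(v_i-\sum_jp_jv_j\big)$ and $\|v_i\|\le\delta_i$. Hence $\sum_i\|\nabla\chi_i\|^2\le\sum_ip_i\delta_i^2$. Moreover,
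$$\sum_ip_i\delta_i^2=-\log\sum_je^{-\delta_j^2}-\sum_ip_i\log p_i\le\delta_G(\cdot,a)^2+\log N .$$
Let $\|\psi\|_2=1$. Apply (4.1) for the group $K$ to each function $\chi_i\psi$, with center $g_ia$, and sum over $i$. The cross terms cancel because $\sum\chi_i^2=1$. We obtain
$$\lambda(K)\le\int\|\nabla\psi\|^2+\int\sum_i\big(\|\nabla\chi_i\|^2+p_i\delta_i^2\big)\psi^2\le\int\|\nabla\psi\|^2+2\int\delta_G(\cdot,a)^2\psi^2+2\log N .$$
Taking the infimum gives $\lambda(K)\le2\lambda(G)+2\log N$. ∎

### C. Proof of Theorem 3.3

*Part (a).* Let $G=O(\ell)\wr S_m$. Fix $(a,\rho)$ in (1.3), with $w^2=\int\delta_G(\cdot,a)^2\rho$, and put $\Lambda_0=w\sqrt{\mathcal J(\rho)}\ge1/8$.

*Step 1: localization.* Multiply $\sqrt\rho$ by the cutoff $\min\{1,(3-\delta_G(\cdot,a)/w)_+\}$ and renormalize. The cutoff equals one with probability at least $3/4$. The new density is supported in $\{\delta_G(\cdot,a)\le3w\}$, and its information is at most $\frac43(\sqrt{\mathcal J(\rho)}+2/w)^2$.

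Put $\Lambda=4\Lambda_0+7\le60\Lambda_0$. After a dilation we may assume that
$$\mathcal J(\rho)\le\Lambda,\qquad \delta_G(\xi,a)^2\le\Lambda\ \text{ on the support of }\rho .$$
We must show that $m\le C_\ell\Lambda^3$, so we may also assume $\Lambda\le m$. For a locally Lipschitz vector field $V$, integration by parts gives
$$\mathbb E\operatorname{div}V\le\big(\Lambda\,\mathbb E\|V\|^2\big)^{1/2}. \tag{4.6}$$

Let $a_1\le\dots\le a_m$ and $s_1\le\dots\le s_m$ be the norms of the blocks of $a$ and of $\xi$. On the support,
$$\sum_i(s_i-a_i)^2=\delta_G(\xi,a)^2\le\Lambda .$$
In particular, $|s_i-a_i|>1$ for at most $\Lambda$ indices.

*Step 2: the $a_i$ cannot cluster.* Let $E$ be an interval of length 3, and let $g(s)$ be the length of $E\cap[0,s]$. Apply (4.6) to the field whose component in the block $\xi_i$ is $g(\|\xi_i\|)\xi_i/\|\xi_i\|$. Its divergence is at least $\#\{i:s_i\in E\}$, and its squared norm is at most $9m$. So the expected count is at most $3\sqrt{m\Lambda}$.

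It follows that each closed unit interval contains at most
$$3\sqrt{m\Lambda}+\Lambda\le n:=\lceil4\sqrt{m\Lambda}\,\rceil$$
of the $a_i$. Hence $a_{i+n}-a_i>1$. Note also that $n\ge4\Lambda$.

*Step 3: many smooth invariants.* Put $q=\lfloor m/(6n)\rfloor-1$. We claim that $q\le C_\ell\Lambda$, and we may assume $q\ge1$. For $1\le j\le q$ let $E_j=[a_{6nj+1},a_{6nj+n}]$. These intervals lie in $(6,\infty)$ and are more than 5 apart.

Choose smooth functions $0\le\phi_j\le1$ with $|\phi_j'|,|\phi_j''|\le C$. We require that $\phi_j=1$ within distance 1 of $E_j$, and that $\phi_j$ be supported in the closed 2-neighborhood $E_j^+$ of $E_j$. The sets $E_j^+$ are disjoint. Define
$$T_j(\xi)=\sum_i\int_0^{s_i}\phi_j,\qquad U_j(\xi)=\nabla^2T_j(\xi)=\sum_i\Big(\phi_j'(s_i)+(\ell-1)\frac{\phi_j(s_i)}{s_i}\Big).$$
These functions are smooth, and the gradients $\nabla T_j$ are pairwise orthogonal.

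At most $7n$ of the $a_i$ lie within distance 3 of $E_j$. So on the support of $\rho$, at most $7n+\Lambda\le8n$ of the segments joining $a_i$ to $s_i$ meet $E_j^+$. Also, at least $n-\Lambda$ indices have $\phi_j(s_i)=1$. Therefore
$$\tfrac34n\le\|\nabla T_j\|^2=\sum_i\phi_j(s_i)^2\le8n. \tag{4.7}$$

Let $e_{ij}$ be the length of the part of the $i$th segment that lies in $E_j^+$. Then $\sum_{i,j}e_{ij}^2\le\Lambda$, and
$$|T_j(\xi)-T_j(a)|\le\sum_ie_{ij},\qquad |U_j(\xi)-U_j(a)|\le C_\ell\sum_ie_{ij}.$$
Each sum has at most $8n$ nonzero terms. By the Cauchy-Schwarz inequality,
$$\sum_j\operatorname{Var}T_j\le8n\Lambda,\qquad \sum_j\operatorname{Var}U_j\le C_\ell\, n\Lambda. \tag{4.8}$$

Now take $V=\sum_j(T_j-\mathbb ET_j)\nabla T_j$. By (4.7) and (4.8),
$$\mathbb E\operatorname{div}V=\sum_j\mathbb E\|\nabla T_j\|^2+\sum_j\operatorname{Cov}(T_j,U_j)\ge\tfrac34nq-C_\ell\, n\Lambda,$$
while $\mathbb E\|V\|^2\le64n^2\Lambda$. Then (4.6) gives $q\le C_\ell\Lambda$, as claimed.

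Finally, $m\le6n(q+2)\le C_\ell\Lambda\sqrt{m\Lambda}$. This gives $m\le C_\ell\Lambda^3$ and proves (a).

*Part (b).* Take
$$\rho_0(\xi)=\prod_{i=1}^d\tfrac32(1-|\xi_i|)_+^2 .$$
Its information matrix is $12I$. Let $s(\xi)$ be the decreasing rearrangement of $(|\xi_i|)$. Put $q=\lfloor d^{1/3}\rfloor$ and split $\{1,\dots,d\}$ into the blocks $j^3\le i<(j+1)^3$, $1\le j\le q$. Block $j$ has at most $7j^2$ elements. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each block.

We observe
$$y'=\Pi s(\xi)+\sigma z',\qquad y''=s(\xi)+\alpha^{-1/2}z'',\qquad \sigma^2=\frac q{\alpha d},$$
where $z'$ and $z''$ are independent standard Gaussians in the range of $\Pi$ and in $\mathbb R^d$. Near almost every point, $s$ is a signed permutation. There $\mathbb I(\xi)$ is orthogonally conjugate to $\sigma^{-2}\Pi+\alpha I$. Since $\operatorname{tr}\mathbb I^{-1}\ge d^2/\operatorname{tr}\mathbb I$, the three claims on $\mathbb I$ follow.

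Use the estimator $\omega=y'+(I-\Pi)\mathbb Es$. Because $s(\xi)\in B_d\xi$,
$$\mathbb E\,\delta_{B_d}(\xi,\omega)^2\le q\sigma^2+\mathbb E\|(I-\Pi)(s-\mathbb Es)\|^2\le d^{-1/3}+\sum_{j=1}^q\ \sum_{i\in\text{block }j}\operatorname{Var}(s_{j^3}-s_i). \tag{4.9}$$
The second inequality holds because the mean of a block is its best constant approximation.

The numbers $(1-s_i)^3$ are the increasing order statistics of $d$ independent uniform variables. So for $p=j^3<i<(j+1)^3$,
$$s_p-s_i=S^{1/3}(1-R^{1/3}),$$
where $S\sim\mathrm{Beta}(i,d+1-i)$ and $R\sim\mathrm{Beta}(p,i-p)$ are independent.

A nonnegative variable $Z$ with mean $\mu$ satisfies $|Z^{1/3}-\mu^{1/3}|\le\mu^{-2/3}|Z-\mu|$. Hence $\operatorname{Var}Z^{1/3}\le\mu^{-4/3}\operatorname{Var}Z$. We have $\operatorname{Var}S\le(\mathbb ES)^2/i$, $\mathbb ER=p/i\ge1/8$ and $\operatorname{Var}R\le(i-p)/i^2$. It follows that
$$\mathbb ES^{2/3}\le(i/d)^{2/3},\qquad \operatorname{Var}S^{1/3}\le\frac{(i/d)^{2/3}}i,$$
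$$\operatorname{Var}R^{1/3}\le\frac{16(i-p)}{i^2},\qquad 0\le\mathbb E(1-R^{1/3})\le\frac{i-p}i .$$
For independent variables, $\operatorname{Var}(XY)=\mathbb EX^2\operatorname{Var}Y+(\mathbb EY)^2\operatorname{Var}X$. Thus
$$\operatorname{Var}(s_p-s_i)\le17\,(i/d)^{2/3}\,\frac{i-p}{i^2}\le\frac{119}{j^2d^{2/3}} .$$
Each block therefore contributes at most $833\,d^{-2/3}$ to (4.9), and the risk is at most $834\,d^{-1/3}$.

For $\alpha=1$ we have $\mathcal T=14d$, so (3.1) gives $\lambda(B_d)\le Cd^{1/3}$. The lower bound is part (a) with $\ell=1$. ∎

### D. Proof of Theorem 3.4

Fix $G$ with $G^0$ abelian and write $t=t(G)$. Every group involved in $G$ has abelian identity component. By (F1), a permutation group of degree $q\le d$ that is involved in $G$ has order at most $t^q$.

We need two lemmas on primitive linear groups.

**Lemma 4.1:** Let $P\subset U(u)$, $u\le d$, be compact, primitive and involved in $G$. Let $Z$ be its subgroup of scalars. Then $[P:Z]\le C^ut^{u+1}$. Moreover $[P:Z]\le C^ut^{u/2+1}$, unless $u+1\le t$ and $P$ has a normal subgroup $A_{u+1}$ acting by the standard representation.

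*Proof.* The group $P^0$ is abelian and normal, so by primitivity it is scalar. Thus $P_f=(U(1)P)\cap SU(u)$ is finite and primitive, and it has the same projective image as $P$.

If $u$ is bounded, (F3) finishes the proof. The case $[P:Z]\le e^u$ is trivial. In the remaining case, (F4) gives a normal subgroup $A_m$ of $P_f$ with $m\ge cu/\log^4u$. Since $A_m$ is perfect, it lies in $[P_f,P_f]=[P,P]$. So it is a normal subgroup of $P$.

By primitivity $A_m$ acts isotypically. By (F5), $\mathbb C^u=E\otimes\mathbb C^r$, where $E$ is the standard representation and $r=u/(m-1)\le C\log^4u$. In particular $m\le d+1$, so $m\le t$.

Conjugation defines a homomorphism $\sigma:P_f\to\operatorname{Aut}(A_m)=S_m$. By Schur's lemma, $g=\sigma(g)\otimes g'$. The representation $g\mapsto g'$ is primitive, since a decomposition of $\mathbb C^r$ that it permutes would give one of $\mathbb C^u$. By (F3),
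$$[P:Z]\le m!\,(Cr)^r\le C^ut^{u/r+1}.$$
The exceptional case is $r=1$. ∎

**Lemma 4.2:** There is an absolute constant $\ell_0$ with the following property. Let $H\subset O(\ell)$, $\ell_0<\ell\le d$, be compact, primitive over $\mathbb R$, and involved in $G$. Then at least one of the following holds.

(i) $H$ has a subgroup of index at most $C^\ell t^{\ell/2+3}$ contained in a group $T$, where $T$ is $\{\pm I\}$ or the circle of scalars of an orthogonal complex structure.

(ii) With $m=\ell+1$, we have $m\le t$ and $H\subset\pm S_m$, acting on the vectors in $\mathbb R^m$ with sum zero.

*Proof.* Every closed normal subgroup of $H$ acts isotypically over $\mathbb R$. Its irreducible constituents on $\mathbb C^\ell$ are therefore copies of one representation and its conjugate. This has two consequences.

- A closed normal subgroup acts faithfully on each of its nonzero invariant subspaces in $\mathbb C^\ell$.
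- A closed abelian normal subgroup lies in a group $T$ as in (i).

To prove (i), it thus suffices to find a closed abelian normal subgroup of the stated index.

Take an irreducible $H$-subspace of $\mathbb C^\ell$. Its dimension is $\ell$ or $\ell/2$. Decompose it orthogonally as $U_1\oplus\dots\oplus U_q$, with the summands permuted by $H$ and $q$ maximal. The stabilizer of $U_1$ acts primitively on $U_1$. Put $u=\dim U_1$.

Let $L$ be the kernel of the permutation action, and let $A$ be the center of $L$. Then $A$ is abelian and normal in $H$. Since $L$ is faithful on $U_1$, every element of $L$ that is scalar on $U_1$ belongs to $A$. By (F1) and Lemma 4.1,
$$[H:A]\le C^ut^{q+u+1}.$$
If $qu=\ell/2$, or if $q,u\ge2$, then $q+u\le\ell/2+2$ and (i) holds. Two cases remain.

*Case $q=1$, $u=\ell$.* Lemma 4.1 gives (i), unless $H$ has a normal subgroup $A_m$, $m=\ell+1\le t$, acting by the standard representation. In that event, identify $\mathbb R^\ell$ with the real standard representation. Each $h\in H$ induces the same automorphism of $A_m$ as some $\sigma\in S_m$. Then $\sigma^{-1}h$ is a real scalar, and (ii) holds.

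*Case $q=\ell$, $u=1$.* Here $A=L$ is diagonal, and $\Gamma=H/A$ permutes $\ell$ lines transitively.

Suppose first that $\Gamma$ preserves a partition into $q'\ge2$ blocks of size $u'\ge2$. Let $L'$ be the normal subgroup of $H$ that stabilizes every block. Let $L''\subset L'$ be the subgroup that stabilizes every line of the first block. By (F1), $[H:L'']\le t^{q'+u'}$.

The group $L''$ is diagonal on the span of the first block, where $L'$ is faithful. So $L''$ is abelian. The order of the abelian permutation group $L''/A$ is at most the product of its orbit lengths, hence at most $2^\ell$. Thus $[H:A]\le2^\ell t^{\ell/2+2}$, and (i) holds.

If $\Gamma$ is a primitive permutation group not containing $A_\ell$, then (F2) gives (i).

Finally, suppose $\Gamma\supset A_\ell$. The group $A$ acts on the lines by at most two characters, and these define a $\Gamma$-invariant partition. So there is only one character, and $A$ is scalar. The preimage of $A_\ell$ is normal in $H$. Its irreducible constituents are projective representations of $A_\ell$ of a common degree dividing $\ell$. By (F5) this degree is 1. The preimage is then abelian, a contradiction. ∎

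*Reduction to a wreath product.* Enlarge $\ell_0$ so that $\ell_0\ge28$ and $\lambda(B_m)\ge2$ for all $m>\ell_0$. This is possible by Theorem 3.3. The constants $c_\ell$ for $\ell\le\ell_0$ are now absolute.

The group $G$ is contained in the product of its restrictions to its irreducible summands. By (4.2), it suffices to prove $\lambda\ge cd/t^{2/3}$ when $G$ is irreducible, with $t$ as fixed above.

Choose an orthogonal decomposition of $\mathbb R^d$ into $M$ summands permuted by $G$, with $M$ maximal. The summands have a common dimension $\ell$, and
$$G\subset H\wr\Gamma,\qquad d=M\ell .$$
Here $H\subset O(\ell)$ is the primitive group induced by the stabilizer of one summand, and $\Gamma\subset S_M$ is transitive. Both are involved in $G$.

*Case 1: $\ell>\ell_0$ and (i) holds.* Then $G$ is covered by $N\le(C^\ell t^{\ell/2+4})^M$ cosets of the quadratic group $T^M$, for which $\kappa\ge M(\ell-1)$. Since $\ell\ge28$, we have $(\ell/2+4)/(\ell-1)\le2/3$. Now (3.4) gives (3.5).

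*Case 2: $\ell>\ell_0$ and (ii) holds.* Put $L=\pm S_m$, acting on $\mathbb R^\ell$, and put $\mu=M$. On $\mathbb R^m$ the same group is contained in $B_m$. For a center $a$ with sum zero, the extra coordinate adds a harmonic oscillator of ground energy 1 to (4.1). Hence
$$\lambda(L)\ge\lambda(B_m)-1\ge cm^{1/3}.$$
The group $G$ is covered by at most $t^\mu$ cosets of $L^\mu$. Also $|G|\le(2\,m!\,t)^\mu$, so $|G|^{1/d}\le2m\sqrt t$. Apply (3.3) with $K=L^\mu$, and (3.4) with $K$ trivial:
$$\lambda(G)\ge\mu\,(c_0m^{1/3}-\log t),\qquad \lambda(G)\ge\frac{cd}{m\sqrt t}. \tag{4.10}$$
Here $c_0>0$ is absolute.

*Case 3: $\ell\le\ell_0$.* If $M=1$, use $\lambda\ge1/8$. Otherwise choose minimal blocks of $\Gamma$ of size $m\ge2$, allowing $m=M$. Then $\Gamma\subset\Gamma_1\wr\Gamma_2$, where $\Gamma_1$ is a primitive permutation group of degree $m$ and $\Gamma_2$ has degree $\mu=M/m$. Both are involved in $G$. Apply (3.4) with $K=O(\ell)^M$ and $\kappa=M$:
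$$\lambda(G)\ge\frac M{8(|\Gamma_1|\,t)^{1/m}}\ge\frac{cd}{|\Gamma_1|^{1/m}\sqrt t}.$$
If $|\Gamma_1|\le4^m$, this proves (3.5).

If not, then $m\ge5$, and $\Gamma_1\supset A_m$ by (F2). So $m\le t$, and the last display gives the second inequality of (4.10). The group $G$ is covered by at most $t^\mu$ cosets of $(O(\ell)\wr S_m)^\mu$. Hence (3.3) and Theorem 3.3(a) give the first inequality of (4.10), after decreasing $c_0$ if necessary.

*Conclusion of Cases 2 and 3.* In the remaining situations we have (4.10), together with $m\le t$ and $d\le\ell_0\mu m$. If $c_0m^{1/3}\ge2\log t$, the first inequality gives
$$\lambda(G)\ge\tfrac12c_0\,\mu m^{1/3}\ge\frac{cd}{m^{2/3}}\ge\frac{cd}{t^{2/3}} .$$
Otherwise $m\le C\log^3t\le Ct^{1/6}$, and the second inequality gives the same conclusion. This proves (3.5).

*Sharpness.* Write $d=qt+r$ with $0\le r<t$, and take $G=(B_t)^q\times B_r$. A nonabelian simple group involved in $G$ is involved in $S_t$, so $t(G)\le t$. By (4.2) and Theorem 3.3,
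$$\lambda(G)\le C(q+1)t^{1/3}\le\frac{2Cd}{t^{2/3}} .$$
∎

### E. Proof of Corollary 3.5

By unitary invariance we may take $a=re_1$ with $r\ge0$. Then
$$\delta_{U(1)}(x,a)^2=(|x_1|-r)^2+\sum_{j\ge2}|x_j|^2 .$$
Separating variables in (4.1) gives $\lambda=2n-2+\theta$, where $\theta$ is the constant for $U(1)$ acting on $\mathbb C$. We already know that $\theta\ge1/8$.

To see that $\theta<1$, use $\psi(z)=(2\pi|z|)^{-1/2}v(|z|)$, with $v\in C_c^\infty(0,\infty)$ and $\|v\|_2=1$. Its energy in (4.1) is
$$\int_0^\infty\Big(v'(s)^2+(s-r)^2v(s)^2-\frac{v(s)^2}{4s^2}\Big)ds .$$
Let $v$ be $e^{-(s-r)^2/2}$, smoothly cut off to $|s-r|<r/2$ and normalized. The energy is at most $1-1/(9r^2)+O(e^{-cr^2})$, which is less than 1 for large $r$. The risk bound is (3.1). ∎

## V. Conclusion

For each compact group, the effect of an oracle on the Bayesian Cramér-Rao inequality is measured by one number $\lambda(G)$, which depends on neither the estimator nor the noise model. For the phase oracle of [1], this number differs from the parameter count by less than one. Among groups with abelian identity component and $t(G)\le t\le d$, the oracle lowers the bound by a factor of order at most $t^{4/3}$. Products of signed permutation groups attain this order.

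These results bound averaged errors, and hence worst-case errors. They are not pointwise covariance inequalities. For groups with nonabelian identity component, only Proposition 3.1, Theorem 3.2 and Theorem 3.3(a) apply. We do not know whether $\lambda(G)\ge c\,k(G)^{1/3}$ holds for every compact group.
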